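# Bilinear Tests for Jointly Stable Convex Minimax Theorems and Their Exact Range in $L_p\times L_q$

Claude

*Autonomous unpublished manuscript*

**Abstract:** A convex minimax theorem that survives all linear perturbations in one variable is known to survive all continuous convex perturbations in that variable. We determine how far this principle extends to perturbations that couple the two variables. The minimax equality is understood in the extended reals, without attainment. For closed convex-concave bi-functions on Hilbert spaces, we prove that it holds under all continuous convex-concave perturbations as soon as it holds under all continuous biaffine ones. In $L_p[0,1]\times L_q[0,1]$, $1<p,q<\infty$, this implication is valid if and only if $\max\{p,q\}\le 2$ or $1/p+1/q\le 1$. When one space is finite dimensional and the other is reflexive, bilinear terms of rank at most two suffice, and rank one in general does not. As an application, we characterize the finite dimensional pointed-cone constraints and objectives for which zero duality gap is stable under convex perturbations of both.

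**Key words:** *stable minimax theorems, convex-concave perturbations, bilinear perturbations, zero duality gap, operators on $L_p$*

**Mathematics Subject Classification:** *49K35, 90C25, 46B20, 46E30*

## 1 Introduction

A minimax theorem is most useful when it remains true after the payoff has been changed. Let $h$ be a convex-concave bi-function on a product $A\times B\subset X\times Y$ of convex sets. Suppose that $h$ is lower semicontinuous in $x$ and that $\sup_{y\in B}h(\cdot,y)$ is proper. Levine and Pomerol [13] characterized, by a closedness condition, the validity of

$$\inf_{x\in A}\sup_{y\in B}\,[h(x,y)+f(x)]=\max_{y\in B}\inf_{x\in A}\,[h(x,y)+f(x)]\tag{1.1}$$

for all continuous linear $f$. Gwinner, Jeyakumar and Lee [9] showed that the same condition gives (1.1) for all continuous convex $f$. Thus linear perturbations are a complete test for convex ones.

A function of $x$ alone does not change the interaction between the players. In a Lagrangian, it changes the objective and leaves the constraints fixed. We therefore consider the equality

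$$\inf_{x\in A}\sup_{y\in B}\,[h(x,y)+k(x,y)]=\sup_{y\in B}\inf_{x\in A}\,[h(x,y)+k(x,y)]\tag{1.2}$$

in $[-\infty,+\infty]$, for bi-functions $h$ that are closed in both variables in the sense of Section 2. We call $h$ *jointly stable* if (1.2) holds for every continuous convex-concave $k:X\times Y\to\mathbb R$. The natural test functions are now the *biaffine* ones,

$$k(x,y)=\langle Tx,y\rangle+\langle u,x\rangle+\langle v,y\rangle ,\tag{1.3}$$

where $T:X\to Y^*$ is a bounded linear operator, $u\in X^*$ and $v\in Y^*$.

Our aim is to decide when these tests imply joint stability. We show that they do in Hilbert spaces, and in $\ell_p\times\ell_q$ for $1<p,q<\infty$. In $L_p[0,1]\times L_q[0,1]$, $1<p,q<\infty$, they do **if and only if**

$$\max\{p,q\}\le2\qquad\text{or}\qquad \frac1p+\frac1q\le1.\tag{1.4}$$

When (1.4) fails, we construct a quadratic bi-function that passes every biaffine test, although a continuous convex-concave perturbation makes the two sides of (1.2) finite and different.

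We also determine how small the test family can be in two basic cases. If one space is finite dimensional and the other is reflexive, operators of rank at most two suffice. Rank one does not suffice in $\mathbb R^2\times\mathbb R^2$, and compact operators do not suffice in $\ell_2\times\ell_2$. We apply the rank two test to Lagrangian duality and to an asymptotic Farkas lemma with perturbed constraints.

For earlier stable minimax theorems, see [8, 10], and for stable zero duality gaps, see [11]. Mosconi [14] proved that affine tests suffice for one-variable perturbations in a nonconvex setting. Greco [7] studied the minimax equality for a fixed bilinear payoff. Reductions to low rank perturbations are familiar from the radius theorems for metric regularity [5]. We know of no earlier reduction of coupled convex-concave perturbations of a minimax equality to biaffine ones.

## 2 Preliminaries

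Throughout, $X$ and $Y$ are real reflexive Banach spaces, and operators are bounded and linear. The adjoint of $T:X\to Y^*$ is regarded as $T^*:Y\to X^*$. We write $L_p=L_p[0,1]$ and $p'=p/(p-1)$. The letter $C$ denotes a constant that may change from line to line. For $B\subset Y$, put $B_n=\{y\in B\mid \|y\|\le n\}$.

Let $A\subset X$ and $B\subset Y$ be nonempty convex sets. We say that $h:A\times B\to\mathbb R$ is *closed convex-concave* if

- for each $y\in B$, the function $h(\cdot,y)$, extended by $+\infty$, is convex and lower semicontinuous on $X$;
- for each $x\in A$, the function $h(x,\cdot)$, extended by $-\infty$, is concave and upper semicontinuous on $Y$.

Its *upper* and *lower values* are $\inf_A\sup_Bh$ and $\sup_B\inf_Ah$. It has *no gap* if they are equal.

A closed convex-concave $k:A'\times B'\to\mathbb R$ is an *admissible perturbation* of $h$ if it is defined and bounded on a neighbourhood in $X\times Y$ of some point of $A\times B$. The sum $h+k$ is then closed convex-concave on $(A\cap A')\times(B\cap B')$. Every continuous convex-concave $k:X\times Y\to\mathbb R$ is admissible.

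We put $h_T(x,y)=h(x,y)-\langle Tx,y\rangle$ and

$$U(h)=\Big\{u\in X^*\ \Big|\ \inf_{x\in A}[h(x,y)-\langle u,x\rangle]>-\infty\text{ for some }y\in B\Big\},$$

$$V(h)=\Big\{v\in Y^*\ \Big|\ \sup_{y\in B}[h(x,y)-\langle v,y\rangle]<+\infty\text{ for some }x\in A\Big\}.$$

Thus $U(h)$ is the projection onto $X^*$ of the set $\bigcup_{y\in B}\operatorname{epi}(h(\cdot,y))^*$ used in [9]. Passing to $(y,x)\mapsto-h(x,y)$ interchanges the roles of the variables, and we refer to this as *symmetry*.

We use two standard separation results.

- *Sandwich theorem* (see [19]). If a proper concave function lies below a proper convex function, and the latter is continuous at a point where both are finite, then a continuous affine function lies between them.
- *Fan–Glicksberg–Hoffman theorem* [6]. If finitely many real concave functions on a convex set are nowhere simultaneously positive, then some convex combination of them is nonpositive on that set.

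The first lemma is a minimax theorem of a known type; compare [16, Section 37] and [10]. We prove the form that we need.

**Lemma 2.1.** *Let $h$ be closed convex-concave. If $U(h)=X^*$ or $V(h)=Y^*$, then $h$ has no gap. If $U(h)=X^*$, there are also $N\in\mathbb N$ and $\delta>0$ with*

$$\sup_{y\in B_N}h(x,y)\ge\delta\|x\|-N\qquad(x\in A).\tag{2.1}$$

*Proof.* By symmetry, assume that $U(h)=X^*$. The function $\Phi(u,y)=\sup_{x\in A}[\langle u,x\rangle-h(x,y)]$ is convex and lower semicontinuous on $X^*\times Y$. Hence the sets

$$K_n=\{u\mid\|u\|\le n,\ \Phi(u,y)\le n\text{ for some }y\in B_n\}$$

are convex and weakly compact. They increase to $X^*$, so by Baire's theorem one of them contains a ball, with centre $u_0$ say. For large $N$ we also have $-u_0\in K_N$. Then $K_N$ contains a closed ball of some radius $\delta>0$ about $0$, which gives (2.1).

The convex function $\phi(u)=\inf_y\Phi(u,y)$ is bounded above near $0$, and $-\phi(0)$ is the lower value of $h$. If $\phi(0)=-\infty$, both values equal $+\infty$. Otherwise $\phi$ has a subgradient $\bar x\in X$ at $0$. For every $y\in B$, the biconjugate theorem then gives

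$$h(\bar x,y)=\sup_u[\langle u,\bar x\rangle-\Phi(u,y)]\le-\phi(0).$$

So $\bar x\in A$ and $h$ has no gap. □

A sequence $(d_n,w_n)$ in $X\times Y^*$ will be called *dominated* if $(d_n)$ is a normalized basic sequence and

$$\Big\|\sum c_nw_n\Big\|\le C\Big\|\sum c_nd_n\Big\|\qquad\text{for all finitely supported }c_n\ge0.$$

In this case $(d_n)$ is weakly null by reflexivity. So is $(w_n)$, by Mazur's theorem applied to weakly convergent subsequences of $(d_n,w_n)$.

A *block* of a dominated sequence is a sequence

$$(\bar d_j,\bar w_j)=\sum_{n\in F_j}c_n(d_n,w_n),\qquad c_n\ge0,\quad\|\bar d_j\|=1,$$

where $F_1<F_2<\cdots$ are finite sets. Blocks are dominated, subsequences are blocks, and blocks of blocks are blocks. An operator $T:X\to Y^*$ *fits* the sequence if $\|T\bar d_j-\bar w_j\|\to0$ for some block.

The next lemma extracts linear data from a nonlinear perturbation.

**Lemma 2.2.** *Let $h$ on $A\times B$ and $k$ on $A'\times B'$ be closed convex-concave. Suppose that $(0,0)\in A\times B$, that $k$ is defined and bounded near $(0,0)$, and that $0\notin U(h+k)$. Then one of the following holds.*

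(I) *There are $d\in X\setminus\{0\}$, $w\in Y^*$ and $a\in\mathbb R$ such that, for all $t>0$, we have $td\in A\cap A'$ and*

$$\begin{aligned}h(td,y)&\le h(0,y)+t(a+\langle w,y\rangle)&&(y\in B),\\ k(td,y)&\le k(0,y)-t(a+\langle w,y\rangle)&&(y\in B').\end{aligned}\tag{2.2}$$

*Moreover, $U(h_T)\ne X^*$ whenever $Td=w$.*

(II) *There is a dominated sequence in $X\times Y^*$ such that $U(h_T)\ne X^*$ whenever $T$ fits it.*

*Proof.* Choose $\rho>0$ such that $k$ is defined and bounded for $\|x\|,\|y\|\le\rho$. Convexity along rays, and the existence of a continuous affine minorant of $h(\cdot,0)$, give

$$k(x,y)\ge-C(1+\|x\|)\quad(\|y\|\le\rho),\qquad h(x,0)\ge-C(1+\|x\|).\tag{2.3}$$

Fix $n$. The weakly compact sets

$$\{y\in B_n\cap B'\mid(h+k)(x,y)\ge-n\},\qquad x\in A\cap A',$$

have empty intersection because $0\notin U(h+k)$. So finitely many of them have empty intersection. The Fan–Glicksberg–Hoffman theorem and convexity in $x$ yield $x_n\in A\cap A'$ with $(h+k)(x_n,\cdot)\le-n$ on $B_n\cap B'$.

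By (2.3), $t_n:=\|x_n\|\to\infty$. Assume that $t_n\ge1$, and put $d_n=x_n/t_n$. The lower semicontinuous convex function $-k(x_n,\cdot)$ is finite near $0$, hence continuous there. The sandwich theorem gives $a_n\in\mathbb R$ and $w_n\in Y^*$ with

$$\begin{aligned}h(x_n,y)&\le t_n(a_n+\langle w_n,y\rangle)&&(y\in B_n),\\ k(x_n,y)&\le-t_n(a_n+\langle w_n,y\rangle)&&(y\in B').\end{aligned}\tag{2.4}$$

By (2.3), $a_n\ge-C$ and $a_n+\rho\|w_n\|\le C$. Passing to a subsequence, let $a_n\to a$, $d_n\rightharpoonup d$ and $w_n\rightharpoonup w$.

For fixed $t>0$ and large $n$, the point $td_n$ is a convex combination of $0$ and $x_n$. Thus (2.4) and weak lower semicontinuity give (2.2), and in particular $td\in A\cap A'$. If $d\ne0$ and $Td=w$, then (2.2) shows that no $u$ with $\langle u,d\rangle>a$ belongs to $U(h_T)$. This is (I).

Suppose that $d=0$. Then (2.2) gives $a\ge0$ and $a+\rho\|w\|\le0$, so $a=0$. Since $(d_n)$ is normalized and weakly null, we may assume that it is basic, with $|c_m|\le\beta\|\sum c_nd_n\|$ for all $m$. Passing to a further subsequence, we may assume that $\sum(|a_n|+1/t_n)\le1/\beta$.

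Let $x=\sum_{n\ge m}c_nd_n$ be a finite sum with $c_n\ge0$ and $\|x\|=1$. If $t>0$ and $\theta:=t\sum c_n/t_n\le1$, then convexity and (2.4) give

$$\begin{aligned}h(tx,y)&\le(1-\theta)h(0,y)+t\sum c_n(a_n+\langle w_n,y\rangle)&&(y\in B_m),\\ k(tx,y)&\le(1-\theta)k(0,y)-t\sum c_n(a_n+\langle w_n,y\rangle)&&(y\in B').\end{aligned}\tag{2.5}$$

The choice $t=1$ is always allowed. With this choice, the second inequality and (2.3) give $\rho\|\sum c_nw_n\|\le C$. Hence $(d_n,w_n)$ is dominated.

Suppose that $\|T\bar d_j-\bar w_j\|\to0$ for some block. Fix $t>0$ and $N$, and take $x=\bar d_j$ in (2.5). As $j\to\infty$, both $\theta$ and $\sum_{n\in F_j}c_na_n$ tend to $0$. Therefore

$$\limsup_{j\to\infty}\ \sup_{y\in B_N}h_T(t\bar d_j,y)\le\sup_{y\in B_N}h(0,y)<+\infty.$$

This bound does not depend on $t$, so $h_T$ cannot satisfy (2.1). By Lemma 2.1, $U(h_T)\ne X^*$. □

It remains to find operators that fit dominated sequences. A sequence $(f_n)$ has an *upper $\ell_r$-estimate* if $\|\sum c_nf_n\|\le C(\sum|c_n|^r)^{1/r}$ for all finitely supported real $c_n$. For $r>1$, such a sequence is weakly null. In a dominated sequence, an upper estimate passes from $(d_n)$ to $(w_n)$, as one sees by separating positive and negative coefficients.

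We recall the following results, in which $1<p<\infty$. The first three are standard; see [1].

**(F1)** A weakly null sequence in a Hilbert space, in $\ell_p$ or in $L_p$ has a subsequence with an upper $\ell_r$-estimate, where $r=2$, $r=p$ or $r=\min\{p,2\}$, respectively.

**(F2)** A normalized weakly null sequence in $L_p$ has an unconditional basic subsequence. If it tends to $0$ in measure, it has a subsequence equivalent to the unit vector basis of $\ell_p$.

**(F3)** If $(f_n)$ is bounded in $L_1$ and not uniformly integrable, then along a subsequence there are disjoint sets $E_n$ with $\inf_n\int_{E_n}|f_n|>0$.

**(F4)** (Aldous [2], Krivine and Maurey [12].) For $p<2$, every infinite dimensional closed subspace of $L_p$ contains an isomorphic copy of $\ell_r$ for some $r\in[p,2]$.

**(F5)** (Pisier's form of Nikishin's theorem [15, Section 1].) Let $p<r<\infty$, and let $\Lambda$ be an operator from a Banach space into $L_p$ such that $\|\max_i|\Lambda x_i|\|_p\le C(\sum\|x_i\|^r)^{1/r}$ for all finite families. Then there is a probability measure $\mu$ on $[0,1]$, with a strictly positive density, such that

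$$\|1_E\Lambda x\|_{L_p}\le C\|x\|\,\mu(E)^{1/p-1/r}$$

for all $x$ and all measurable $E$. The hypothesis holds for every $\Lambda:\ell_r\to L_p$ with $p<r\le2$, because $\ell_r$ has type $r$.

**(F6)** (Burkholder [3, Theorem 21.1].) For $2\le t<\infty$ and martingale differences $(\xi_j)$ with respect to $(\mathcal F_j)$,

$$\Big\|\sum\xi_j\Big\|_t\le C_t\Big\|\Big(\sum\mathbb E(\xi_j^2\mid\mathcal F_{j-1})\Big)^{1/2}\Big\|_t+C_t\Big(\sum\|\xi_j\|_t^t\Big)^{1/t}.$$

We also note that, along a subsequence of any normalized weakly null sequence $(d_n)$ in $X$, there are

$$d_n^*\in X^*\quad\text{with}\quad d_n^*\rightharpoonup0,\qquad\langle d_n^*,d_n\rangle=1.\tag{2.6}$$

To obtain them, take weakly convergent norming functionals, subtract their limit and rescale.

**Lemma 2.3.** *Let $(d_n,w_n)$ be dominated and let $1<r<\infty$. Suppose that $(w_n)$ has an upper $\ell_r$-estimate, and that there are functionals $d_n^*$ with an upper $\ell_{r'}$-estimate and $\langle d_n^*,d_n\rangle=1$. Then, for each weakly null sequence $(y_n)$ in $Y$, some operator $T$ fits $(d_n,w_n)$ and satisfies $\liminf\|T^*y_n\|=0$.*

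*Proof.* All four sequences are weakly null. We can therefore choose $n_1<n_2<\cdots$ such that

$$|\langle d^*_{n_l},d_{n_m}\rangle|+|\langle w_{n_l},y_{n_m}\rangle|\le2^{-\max\{l,m\}}\qquad(l\ne m).$$

By the two upper estimates, $Tx=\sum_{l\text{ even}}\langle d^*_{n_l},x\rangle w_{n_l}$ defines an operator. For even $m$ we have $\|Td_{n_m}-w_{n_m}\|\le Cm2^{-m}$. For odd $m$ we have $\|T^*y_{n_m}\|\le Cm2^{-m}$. □

**Lemma 2.4.** *Let $1<p,s<\infty$. Suppose that $(X,Y^*)$ is a pair of Hilbert spaces, or $(\ell_p,\ell_s)$, or $(L_p,L_s)$ with $\max\{p,s\}\ge2$. Then the conclusion of Lemma 2.3 holds for every dominated sequence in $X\times Y^*$.*

*Proof.* It suffices to verify the hypothesis of Lemma 2.3 for a subsequence.

For Hilbert spaces, and for $(L_p,L_s)$ with $p\le2\le s$, apply (F1) to $(w_n)$ and to the functionals (2.6), and take $r=2$. For $(\ell_p,\ell_s)$, apply (F1) to $(d_n)$ and to (2.6), and take $r=p$.

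Now let $X=L_p$ with $p\ge2$. If $\inf\|d_n\|_2>0$, pass to a subsequence of $(d_n)$ with an upper $\ell_2$-estimate. Since $\|\cdot\|_{p'}\le\|\cdot\|_p$, we can take $r=2$ and $d_n^*=d_n/\|d_n\|_2^2$. Otherwise, (F2) gives a subsequence of $(d_n)$ with an upper $\ell_p$-estimate. By (F1), the functionals (2.6) have an upper $\ell_{p'}$-estimate along a further subsequence, and we take $r=p$. □

The last case needs a different construction. It uses level sets and Rosenthal-type moment inequalities, a technique that goes back to [17]; see also [4].

**Lemma 2.5.** *Let $1<s\le p<2$. Then every dominated sequence in $L_p\times L_s$ is fitted by some operator.*

*Proof.* For independent random signs $\varepsilon_n$ and functions $f_n$ on a probability space, we have

$$\mathbb E\Big\|\sum\varepsilon_nf_n\Big\|_p\le\min\Big\{\Big(\sum\|f_n\|_p^p\Big)^{1/p},\ \Big(\sum\|f_n\|_2^2\Big)^{1/2}\Big\}.\tag{2.7}$$

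*Step 1. Reduction.* By (F2), assume that $(d_n)$ is unconditional. By (F4) and the Bessaga–Pełczyński selection principle, a block basis of $(d_n)$ is equivalent to the unit vector basis of $\ell_r$ for some $r\in[p,2]$. By unconditionality, this remains true when its coefficients are replaced by their absolute values and its vectors are normalized. Passing to a block, we may thus assume that $(d_n)$ is equivalent to the unit vector basis of $\ell_r$. Then $(w_n)$ has an upper $\ell_r$-estimate.

If $r=2$, then Lemma 2.3 applies to a subsequence, by (2.6) and (F1).

If $r=p$, then $(|d_n|^p)$ is not uniformly integrable. Otherwise truncation and (2.7) would give $\mathbb E\|\sum_{n\le N}\varepsilon_nd_n\|_p=o(N^{1/p})$. By (F3), a subsequence admits bounded, disjointly supported $d_n^*\in L_{p'}$ with $\langle d_n^*,d_n\rangle=1$. Lemma 2.3 applies again.

From now on, let $p<r<2$.

*Step 2. Change of density.* Apply (F5) to the operators on $\ell_r$ defined by $(d_n)$ and by $(w_n)$, obtaining measures $\mu$ and $\nu$. Dividing by the appropriate powers of their densities, identify $L_p$ isometrically with $L_p(\mu)$ and $L_s$ with $L_s(\nu)$. Then

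$$\|1_Ef\|_p\le C\|f\|_p\,\mu(E)^{1/p-1/r}\quad(f\in\operatorname{span}\{d_n\}),\qquad\|1_Ew_n\|_s\le C\nu(E)^{1/s-1/r}.$$

Taking level sets for $E$, we obtain

$$\mu(|d_n|>\lambda)\le C\lambda^{-r},\qquad\nu(|w_n|>\lambda)\le C\lambda^{-r}\qquad(\lambda>0).\tag{2.8}$$

By integration, for $f=d_n$ and for $f=w_n$,

$$\|f1_{\{|f|\le\lambda\}}\|_2^2\le C\lambda^{2-r},\qquad\|f1_{\{|f|>\lambda\}}\|_p^p\le C\lambda^{p-r}.\tag{2.9}$$

The estimate on $\operatorname{span}\{d_n\}$ also gives $\eta,\delta>0$ such that, for all finite sets $F$ and all signs,

$$\Big\|1_\Omega\sum_{n\in F}\pm d_n\Big\|_p\ge\delta|F|^{1/r}\qquad\text{whenever }\mu(\Omega)\ge1-\eta.\tag{2.10}$$

By (2.8), $(w_n)$ is bounded in $L_p(\nu)$, so it is weakly null there as well. Since $s\le p$, it suffices to construct $T:L_p(\mu)\to L_p(\nu)$ with $\liminf\|Td_n-w_n\|_p=0$.

*Step 3. Mass at every level.* We claim that there are $K>1$ and $c>0$ with the following property. Whenever $\lambda\ge1$ and $\mu(\Omega)\ge1-\eta$,

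$$\mu\big(\Omega\cap\{\lambda/K<|d_n|\le K\lambda\}\big)\ge c\lambda^{-r}\quad\text{for all but finitely many }n.\tag{2.11}$$

Suppose that the inequality fails on a set $F$ of $\lceil\lambda^r\rceil\le2\lambda^r$ indices. Split each $1_\Omega d_n$ at the heights $\lambda/K$ and $K\lambda$. Then (2.7), (2.9) and (2.10) give

$$\delta\lambda\le C\lambda K^{r/2-1}+K\lambda(2c)^{1/p}+C\lambda K^{1-r/p}.$$

This is impossible if we first take $K$ large and then $c$ small. The claim follows, and we fix $K$ and $c$.

For $i\ge0$, put $\lambda_i=K^{2i}$ and $M_{n,i}=\{\lambda_i/K<|d_n|\le K\lambda_i\}$. For fixed $n$ these sets are disjoint, and $\mu(M_{n,i})\le C_1\lambda_i^{-r}$ by (2.8).

Let $\mathcal F$ be a finite $\sigma$-algebra. By Markov's inequality, the set

$$\Omega_{n,i}=\{\mu(M_{n,i}\mid\mathcal F)\le C_1\eta^{-1}\lambda_i^{-r}\}\in\mathcal F$$

has measure at least $1-\eta$. As $\mathcal F$ has only finitely many members, (2.11) shows that for fixed $i$ and all large $n$ the set $E=\Omega_{n,i}\cap M_{n,i}$ satisfies

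$$\mu(E)\ge c\lambda_i^{-r},\qquad\mu(E\mid\mathcal F)\le\frac{C_1}{c\eta}\,\mu(E).\tag{2.12}$$

*Step 4. One operator for each index.* Starting from trivial $\sigma$-algebras $\mathcal F_0$ and $\mathcal G_0$, we choose indices $n_1<n_2<\cdots$ and increasing finite $\sigma$-algebras $\mathcal F_j$ and $\mathcal G_j$. Conditional expectations on $\mathcal F_j$ refer to $\mu$, and those on $\mathcal G_j$ refer to $\nu$.

At stage $j$, take $n_j$ so large that there are sets $E_{j,i}\subset M_{n_j,i}$, $0\le i\le j$, satisfying (2.12) for $\mathcal F=\mathcal F_{j-1}$. Since $(d_n)$ and $(w_n)$ are weakly null, we can also require

$$\|\mathbb E(d_{n_j}\mid\mathcal F_{j-1})\|_p\le1/j,\qquad\|\mathbb E(w_{n_j}\mid\mathcal G_{j-1})\|_p\le1/j.$$

Next take $\mathcal F_j$ so fine that the functions $\sigma_{j,i}=1_{E_{j,i}}\operatorname{sgn}d_{n_j}$ are $\mathcal F_j$-measurable and $\|d_{n_j}-\mathbb E(d_{n_j}\mid\mathcal F_j)\|_p\le1/j$. Take $\mathcal G_j$ so fine that $\|w_{n_j}-\mathbb E(w_{n_j}\mid\mathcal G_j)\|_p\le1/j$.

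Let $P_j=\mathbb E(\cdot\mid\mathcal F_j)-\mathbb E(\cdot\mid\mathcal F_{j-1})$, and define $Q_j$ from $(\mathcal G_j)$ in the same way. Then

$$\|P_jd_{n_j}-d_{n_j}\|_p\to0,\qquad\|Q_jw_{n_j}-w_{n_j}\|_p\to0.\tag{2.13}$$

Put $w_{j,0}=w_{n_j}1_{\{|w_{n_j}|\le K\}}$ and $w_{j,i}=w_{n_j}1_{\{\lambda_i/K<|w_{n_j}|\le K\lambda_i\}}$ for $i\ge1$. Define

$$R_jf=\sum_{i=0}^j\frac{\int f\sigma_{j,i}\,d\mu}{\int_{E_{j,i}}|d_{n_j}|\,d\mu}\;w_{j,i}.$$

For fixed $j$, the $w_{j,i}$ are disjointly supported, with $\|w_{j,i}\|_\infty\le K\lambda_i$ and $\|w_{j,i}\|_1\le C\lambda_i^{1-r}$. The denominator is at least $\lambda_i\mu(E_{j,i})/K\ge c\lambda_i^{1-r}/K$. Hence the $R_j$ are uniformly bounded from $L_\infty(\mu)$ to $L_\infty(\nu)$ and from $L_1(\mu)$ to $L_1(\nu)$. By interpolation, the same holds for every intermediate exponent.

Moreover, $R_jd_{n_j}=w_{n_j}1_{\{|w_{n_j}|\le K\lambda_j\}}$. So (2.9) gives

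$$\|R_jd_{n_j}-w_{n_j}\|_p\to0.\tag{2.14}$$

*Step 5. Summation.* We show that the operators $T_m=\sum_{j\le m}Q_jR_jP_j$ are uniformly bounded from $L_p(\mu)$ to $L_p(\nu)$. Let $t=p'>2$ and $\psi\in L_t(\nu)$, and put $f_j=R_j^*Q_j\psi$. Each $f_j$ is a linear combination of the disjointly supported functions $\sigma_{j,i}$. Thus (2.12) gives

$$\mathbb E(f_j^2\mid\mathcal F_{j-1})\le C\|f_j\|_2^2.$$

Applying (F6) to $\xi_j=P_jf_j$, we obtain

$$\|T_m^*\psi\|_t\le C\Big(\sum\|Q_j\psi\|_2^2\Big)^{1/2}+C\Big(\sum\|Q_j\psi\|_t^t\Big)^{1/t}\le C\|\psi\|_t.$$

In the last inequality, the first sum is estimated by orthogonality, and the second by interpolation between the exponents $2$ and $\infty$.

For $l>m$ we have $(T_l-T_m)f=T_l\big(\mathbb E(f\mid\mathcal F_l)-\mathbb E(f\mid\mathcal F_m)\big)$. By martingale convergence, $T_m$ therefore converges pointwise to an operator $T$, and $TP_j=Q_jR_jP_j$. Now (2.13) and (2.14) give $\|Td_{n_j}-w_{n_j}\|_p\to0$. □

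## 3 A Jointly Stable Minimax Theorem

We first prove that the biaffine tests are sufficient, and then show that the restrictions in the statement are needed.

**Theorem 3.1 (Jointly Stable Minimax Theorem).** *Let $1<p,q<\infty$, and assume one of the following:*

(a) *$X$ and $Y$ are Hilbert spaces;*

(b) *$X=\ell_p$ and $Y=\ell_q$;*

(c) *$X=L_p$, $Y=L_q$, and (1.4) holds;*

(d) *one of $X$, $Y$ is finite dimensional and the other is reflexive.*

*Let $h:A\times B\to\mathbb R$ be closed convex-concave. Then the following are equivalent:*

(i) *for each operator $T:X\to Y^*$, we have $U(h_T)=X^*$ or $V(h_T)=Y^*$;*

(ii) *$h+k$ has no gap for each biaffine $k$ of the form (1.3);*

(iii) *$h+k$ has no gap for each continuous convex-concave $k:X\times Y\to\mathbb R$;*

(iv) *$h+k$ has no gap for each admissible perturbation $k$.*

*In case* (d), *it suffices to take operators of rank at most two in* (i) *and* (ii).

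*Proof.* Clearly (iv) ⇒ (iii) ⇒ (ii). If $u\notin U(h_T)$ and $v\notin V(h_T)$, then $h_T(x,y)-\langle u,x\rangle-\langle v,y\rangle$ has lower value $-\infty$ and upper value $+\infty$. Hence (ii) ⇒ (i), and this remains true when both are restricted to rank at most two.

Suppose that $h+k$ has a gap for an admissible $k$. We construct an operator that violates (i). Condition (i) is invariant under translation of the variables, so we may assume that $(0,0)\in A\times B$ and that $k$ is bounded near $(0,0)$. By Lemma 2.1, $U(h+k)\ne X^*$ and $V(h+k)\ne Y^*$. After adding linear terms to $k$, neither set contains $0$.

Apply Lemma 2.2. It gives either $(d,w,a)$ as in (I), or a dominated sequence $(d_n,w_n)$ as in (II). By symmetry, it also gives one of the following alternatives.

(I′) There are $e\in Y\setminus\{0\}$, $z\in X^*$ and $b\in\mathbb R$ such that, for all $t>0$, we have $te\in B\cap B'$ and

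$$\begin{aligned}h(x,te)&\ge h(x,0)+t(b+\langle z,x\rangle)&&(x\in A),\\ k(x,te)&\ge k(x,0)-t(b+\langle z,x\rangle)&&(x\in A').\end{aligned}\tag{3.1}$$

Moreover, $V(h_T)\ne Y^*$ whenever $T^*e=z$.

(II′) There is a dominated sequence $(e_n,z_n)$ in $Y\times X^*$ such that $V(h_T)\ne Y^*$ whenever $T^*$ fits it.

We need a single operator that serves both variables. We first record what Section 2 provides.

In cases (a) and (b), Lemma 2.4 applies to both $X\times Y^*$ and $Y\times X^*$.

In case (c), assume by symmetry that $p\le q$. Then $q\ge2$ or $p'\ge2$, so Lemma 2.4 applies to $Y\times X^*$. It also applies to $X\times Y^*$ unless $p<2<q$. In that event (1.4) says that $q'\le p$, and Lemma 2.5 applies.

In case (d), a dominated sequence must have its second component in the finite dimensional space. That component tends to $0$ in norm, so the zero operator fits the sequence.

Thus, in every case, each dominated sequence on either side is fitted by some operator. When $d$ or $e$ is given, choose $d^*\in X^*$ with $\langle d^*,d\rangle=1$, or $e^*\in Y^*$ with $\langle e^*,e\rangle=1$. There are four combinations to consider.

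*Alternatives* (I) *and* (I′). By (2.2) and (3.1),

$$h(td,0)+tb+t^2\langle z,d\rangle\le h(td,te)\le h(0,te)+ta+t^2\langle w,e\rangle.$$

We have $h(td,0)\ge-C(1+t)$ and $h(0,te)\le C(1+t)$. Letting $t\to\infty$ gives $\langle z,d\rangle\le\langle w,e\rangle$. The same argument for $k$ gives the reverse inequality. Hence

$$\langle z,d\rangle=\langle w,e\rangle=:\kappa.$$

Define

$$Tx=\begin{cases}\kappa^{-1}\langle z,x\rangle w&\text{if }\kappa\ne0,\\ \langle d^*,x\rangle w+\langle z,x\rangle e^*&\text{if }\kappa=0.\end{cases}$$

Then $Td=w$, $T^*e=z$, and $T$ has rank at most two.

*Alternatives* (II) *and* (I′). Let $T_0$ fit $(d_n,w_n)$, and put $Tx=T_0x+\langle z-T_0^*e,x\rangle e^*$. Then $T^*e=z$. Since blocks are weakly null, $T$ still fits $(d_n,w_n)$. In case (d) we take $T_0=0$, so that $T$ has rank at most one.

*Alternatives* (I) *and* (II′). This is symmetric to the preceding combination.

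*Alternatives* (II) *and* (II′). This cannot occur in case (d). Choose $T_0$ and a block with $\|T_0\bar d_j-\bar w_j\|\to0$. The sequence $(e_n,z_n-T_0^*e_n)$ is dominated. By Lemma 2.4, some $R:Y\to X^*$ fits it and satisfies $\liminf\|R^*\bar d_j\|=0$. Put $T=T_0+R^*$. Then $T$ fits $(d_n,w_n)$, and $T^*$ fits $(e_n,z_n)$.

In each combination, $U(h_T)\ne X^*$ and $V(h_T)\ne Y^*$. Hence (i) ⇒ (iv). In case (d), the operator constructed has rank at most two. □

The restriction (1.4) cannot be relaxed for any pair of exponents.

**Theorem 3.2.** *Let $1<p,q<\infty$, with $\max\{p,q\}>2$ and $1/p+1/q>1$. There is a continuous quadratic convex-concave bi-function $h$, on a product of closed subspaces of $L_p$ and $L_q$, with the following properties:*

(i) *$h+k$ has no gap for each biaffine $k$ of the form (1.3);*

(ii) *for some continuous convex-concave $k:L_p\times L_q\to\mathbb R$, the upper and lower values of $h+k$ are finite and differ by $1$.*

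*Consequently, for $1<p,q<\infty$, the biaffine tests imply joint stability for all closed convex-concave bi-functions in $L_p\times L_q$ if and only if (1.4) holds.*

*Proof.* By symmetry, assume that $q>2$. Then $s=q'$ satisfies $p<s<2$.

We use the classical embedding of $\ell_s$ into $L_p$ (see [1]). Let $(\xi_n)$ be independent, identically distributed, symmetric $s$-stable random variables on $[0,1]$ with $\|\xi_n\|_p=1$, and let $Z$ be their closed span in $L_p$. The sum $\sum c_n\xi_n$ has the distribution of $\|c\|_s\,\xi_1$. Hence $Z$ is isometric to $\ell_s$, and its unit ball is bounded in $L_t$ for $p<t<s$.

Let $\xi_n^*\in L_p^*$ be norm one extensions of the coordinate functionals, and define $D:L_p\to\ell_2$ by $Dx=(2^{-n}\langle\xi_n^*,x\rangle)_n$. Let $(\chi_n)$ be normalized functions in $L_s$ with disjoint supports in $[0,1/2]$, and define an isometry $J:Z\to L_s$ by $J\xi_n=\chi_n$. There is a bounded projection $P$ of $L_s$ onto $J(Z)$. Put

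$$A=Z,\qquad B=L_q,\qquad h(x,y)=\langle Jx,y\rangle+\|Dx\|^2.$$

*Proof of* (i). Let $T:L_p\to L_s$ be an operator. We first note that $PT$ is compact on $Z$. By truncation, for each $\varepsilon>0$ the unit ball of $Z$ lies within $L_p$-distance $\varepsilon$ of a bounded subset of $L_2$. The restriction of $PT$ to $L_2$ is compact by Pitt's theorem, which says that every operator from $\ell_2$ to $\ell_s$, $s<2$, is compact. So $PT$ maps the unit ball of $Z$ to a totally bounded set.

Next, the operator $x\mapsto((J-T)x,Dx)$ from $Z$ to $L_s\times\ell_2$ is bounded below. Otherwise there are unit vectors $x_j\in Z$ with $(J-T)x_j\to0$ and $Dx_j\to0$. The second condition makes $(x_j)$ weakly null. Then $Jx_j=P(J-T)x_j+PTx_j\to0$, which contradicts $\|Jx_j\|=1$.

By the Hahn–Banach theorem, for each $u\in L_p^*$ there are therefore $y\in L_q$ and $\omega\in\ell_2$ with

$$\langle u,x\rangle=\langle(J-T)x,y\rangle+\langle Dx,\omega\rangle\qquad(x\in Z).$$

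For this $y$ and all $x\in Z$,

$$h_T(x,y)-\langle u,x\rangle=\|Dx\|^2-\langle Dx,\omega\rangle\ge-\|\omega\|^2/4.$$

Thus $U(h_T)=L_p^*$ for every $T$. This property is unaffected by linear terms, so Lemma 2.1 gives (i).

*Proof of* (ii). Let $u_0=\sum n^{-2}\xi_n^*$ and $\tau(y)=\int_{1/2}^1y$. On $L_p\times L_q$, define

$$k_1(x,y)=\inf_{z\in Z}\big[\|x-z\|^2-\langle Jz,y\rangle\big],$$

$$k_2(x,y)=\max\{\langle u_0,x\rangle,-1\}+\max_{t\ge0}\big[t\|Dx\|^2-(t-\tau(y))^2\big].$$

The function $k_1$ is convex in $x$ as a partial infimum of a jointly convex function. It is concave in $y$ as an infimum of affine functions. The analogous arguments with suprema show that $k_2$ is convex-concave. Moreover,

$$-\|x\|\|y\|-\tfrac14\|y\|^2\le k_1(x,y)\le\|x\|^2,$$

and the last term of $k_2$ lies between $-\tau(y)^2$ and $\tau(y)\|Dx\|^2+\frac14\|Dx\|^4$. Hence $k=k_1+k_2$ is convex-concave and bounded on bounded sets. It is therefore locally Lipschitz.

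For $x\in Z$, substituting $z=x-z'$ gives $k_1(x,y)=-\langle Jx,y\rangle-\frac14\|J^*y\|^2$. Thus

$$(h+k)(x,y)=\|Dx\|^2-\tfrac14\|J^*y\|^2+k_2(x,y)\qquad(x\in Z).$$

If $x\in Z\setminus\{0\}$, then $Dx\ne0$. The functions $y=2t1_{[1/2,1]}$ satisfy $J^*y=0$ and $\tau(y)=t$, so the supremum over $y$ is $+\infty$. At $x=0$ the supremum is $0$. Hence the upper value is $0$.

The points $x_n=-n^2\xi_n$ satisfy $\langle u_0,x_n\rangle=-1$ and $Dx_n\to0$. So $\inf_{x\in Z}(h+k)(x,y)\le-1$ for every $y$. Since $(h+k)(\cdot,0)\ge-1$, the lower value is $-1$.

The last assertion follows by combining this example with Theorem 3.1. □

The next two examples show that the families of test operators in Theorem 3.1 cannot be reduced to rank one operators or to compact operators.

**Example 3.3.** On $\mathbb R^2\times\mathbb R^2$, let

$$h(x,y)=x_2^2-y_2^2+x_1y_2+x_2y_1,$$

and write $h_T(x,y)=x_2^2-y_2^2+\sum m_{ij}x_iy_j$. If $(m_{11},m_{12})\ne0$, then $y$ can be chosen to cancel any coefficient of $x_1$, so $U(h_T)=\mathbb R^2$. Likewise, $(m_{11},m_{21})\ne0$ gives $V(h_T)=\mathbb R^2$. If both pairs vanish, then $\det T=-1$.

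By Lemma 2.1, $h$ passes all biaffine tests of rank at most one. However, $k=-x_1y_2-x_2y_1+x_1+y_1$ produces upper value $+\infty$ and lower value $-\infty$.

**Example 3.4.** On $\ell_2\times\ell_2$, let $Dx=(2^{-n}x_n)$ and

$$h(x,y)=\langle x,y\rangle+\|Dx\|^2-\|Dy\|^2.$$

For compact $T$, the operator $x\mapsto((I-T)x,Dx)$ is bounded below. As in the proof of Theorem 3.2, it follows that $U(h_T)=\ell_2$. So $h$ passes all biaffine tests with a compact operator. It is not jointly stable, because $U(h_I)=V(h_I)=D(\ell_2)\ne\ell_2$.

Joint stability does not come down to a coercivity condition on one fixed player. The alternative that holds in Theorem 3.1(i) may depend on $T$.

**Example 3.5.** Let $A=B=[0,\infty)$ and $h(x,y)=x\sqrt y-y\sqrt x$. For $T\in\mathbb R$,

$$h_T(x,y)=x(\sqrt y-Ty)-y\sqrt x.$$

Thus $U(h_T)=\mathbb R$ exactly when $\sqrt y-Ty$ is unbounded above, that is, when $T\le0$. Similarly, $V(h_T)=\mathbb R$ exactly when $T\ge0$. So $h$ is jointly stable by Theorem 3.1, although neither alternative holds for all $T$.

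**Remark 3.6.** Tests with upper value $+\infty$ cannot be omitted from Theorem 3.1. By linear programming duality, $h=0$ on $\mathbb R^2\times[0,\infty)$ passes every biaffine test whose upper value is below $+\infty$. Yet the admissible perturbation $x_1+y(\sqrt{x_1^2+x_2^2}-x_2)$ from [9, Example 3.4] has upper value $0$ and lower value $-\infty$.

## 4 Applications

We now apply Theorem 3.1 to cone-convex programs whose objective and constraints are both perturbed.

Let $X$ be reflexive, and let $\varphi:X\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $S\subset\mathbb R^m$ be a closed convex cone with $S\cap(-S)=\{0\}$, and let $S^+$ be its dual cone. A map $g:X\to\mathbb R^m$ is *$S$-convex* if $\langle\lambda,g(\cdot)\rangle$ is convex for every $\lambda\in S^+$. Fix a continuous $S$-convex map $g$, and put $\inf\emptyset=+\infty$.

**Theorem 4.1 (Jointly Stable Lagrangian Duality).** *Under these assumptions, the following statements about the equality*

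$$\inf_{g(x)+G(x)\in-S}[\varphi(x)+f(x)]=\sup_{\lambda\in S^+}\inf_{x\in X}\big[\varphi(x)+f(x)+\langle\lambda,g(x)+G(x)\rangle\big]\tag{4.1}$$

*are equivalent:*

(i) *it holds for each continuous linear $f$ and each continuous affine $G:X\to\mathbb R^m$ whose linear part has rank at most two;*

(ii) *it holds for each continuous convex $f:X\to\mathbb R$ and each continuous $S$-convex $G:X\to\mathbb R^m$.*

*Proof.* The Lagrangian $h(x,\lambda)=\varphi(x)+\langle\lambda,g(x)\rangle$ is closed convex-concave on $\operatorname{dom}\varphi\times S^+$. Since $S$ is pointed, $S^+$ has nonempty interior. Hence $k(x,\lambda)=f(x)+\langle\lambda,G(x)\rangle$, defined on $X\times S^+$, is an admissible perturbation.

The two sides of (4.1) are the upper and lower values of $h+k$; compare [18]. The perturbations in (i) are exactly the biaffine ones of rank at most two. So Theorem 3.1(d) gives (i) ⇒ (ii), and the converse is immediate. □

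**Corollary 4.2 (Jointly Stable Asymptotic Farkas Lemma).** *Under the same assumptions, consider the implication*

$$\big[g(x)+G(x)\in-S\Rightarrow\varphi(x)+f(x)\ge0\big]\ \Longrightarrow\ (\forall\varepsilon>0)(\exists\lambda\in S^+)\quad\varphi+f+\langle\lambda,g+G\rangle\ge-\varepsilon\ \text{ on }X.$$

*It holds for all continuous convex $f$ and continuous $S$-convex $G$ if and only if it holds for all continuous affine $f$ and $G$ such that the linear part of $G$ has rank at most two.*

*Proof.* The implication says that the right side of (4.1) is nonnegative whenever the left side is. Both classes of functions $f$ are closed under the addition of constants. By weak duality, the implication therefore holds throughout either class exactly when (4.1) does. Now apply Theorem 4.1. □
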